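# Simpler Approximation Algorithms for Balanced Partitioning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two bicriteria guarantees of Räcke and Stotz (STACS 2016). As in their work, $0<\varepsilon<1$ is a constant and solutions are compared to an optimal perfectly balanced one.

The main result concerns Min-Max $k$-Partitioning, which has a polynomial-time $(1+\varepsilon,1+\varepsilon)$-approximation on trees. We derive this from a divisibility condition, Kőnig's edge-coloring theorem and a two-case recurrence. No Vector Scheduling algorithm and no linear program is needed. The tree cut sparsifier of Räcke and Shah then gives an $(\mathcal O(\log^{1.5}n\log\log n),1+\varepsilon)$-approximation on general graphs.

The second result is an $(\mathcal O(\log n),(1+\varepsilon)h)$-approximation for Hierarchical Graph Partitioning with $h$ levels. We obtain it from the known single-level algorithm by a doubling argument.

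**Keywords and phrases** graph partitioning, dynamic programming, edge coloring

## 1 Introduction

Suppose that communicating processes have to be placed on $k$ identical processors. The processes are the weighted vertices of a graph, and the edge costs describe their communication. Each processor should receive the same weight, and little traffic should pass between processors. Minimizing the total traffic is Min-Sum $k$-Partitioning. Minimizing the largest traffic at one processor is Min-Max $k$-Partitioning. An $(\alpha,\beta)$-approximation may exceed the optimal cost by a factor $\alpha$ and the permitted weight by a factor $\beta$.

For the sum objective, Andreev and Räcke [1] achieve $(\mathcal O(\log^{1.5}n),1+\varepsilon)$, and Feldmann and Foschini [5] achieve $(\mathcal O(\log n),1+\varepsilon)$. For the maximum objective, Bansal et al. [2] achieve $(\mathcal O(\sqrt{\log n\log k}),2+\varepsilon)$.

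Räcke and Stotz [13] reduce the imbalance for the maximum objective to $1+\varepsilon$. Theirs is the only earlier proof we know. They cut a tree into components and view each component as a vector of weight and boundary cost. Large vectors are classified by size and small vectors by slope. An exchange argument shows that decompositions with equal statistics can be packed almost equally well. A dynamic program over lower frontiers finds representatives, which are packed by the LP-based Vector Scheduling scheme of Chekuri and Khanna [3].

Hajiaghayi et al. [7] study the sum objective for processors arranged in a hierarchy of constant height $h$, and achieve $(\mathcal O(\log n),(1+\varepsilon)(h+1))$. Räcke and Stotz replace $h+1$ by $h$ and allow any height, by means of spreading metrics and region growing.

### 1.1 Our Contribution

We give a simpler proof of the main theorem of [13], for arbitrary vertex weights and edge costs.

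▶ **Theorem 1.** *For every constant $0<\varepsilon<1$, Min-Max $k$-Partitioning can be approximated in polynomial time within $(1+\varepsilon,1+\varepsilon)$ on trees and within $(\mathcal O(\log^{1.5}n\log\log n),1+\varepsilon)$ on general graphs.*

The idea is to search only for decompositions that are easy to pack. After rounding, the parts of an optimal solution come in constantly many kinds. If we pool the components of $m$ parts of one kind, every nonzero rounded value occurs a multiple of $m$ times. We show that *any* family with this property and no excess total load can be dealt out to $m$ parts, by sorting it twice and applying Kőnig's theorem.

This one lemma replaces the slope classification, the exchange argument and the Vector Scheduling scheme. For trees, Kőnig's theorem is the only outside result. For general graphs we also use the sparsifier that is used in [13]. We claim no gain in speed, as our exponent depends more heavily on $\varepsilon$ (see Remark 9).

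Several ingredients are known. Tabulating additive signatures of tree decompositions comes from [5, 13], and searching with a relaxed decision procedure comes from Hochbaum and Shmoys [8]. Closest to our packing step is recent work of Li [10] on scheduling with one cost per job and counting constraints. Li groups machines by their configuration of large jobs, assigns jobs to groups by dynamic programming, and splits each group using two sorted orders and perfect matchings. Our version balances two loads and treats components of all sizes alike. The telescoping estimate for sorted blocks is familiar from Shmoys and Tardos [14].

The other theorem of [13] also has a short proof, which is independent of the first.

▶ **Theorem 2.** *For every constant $0<\varepsilon<1$, Hierarchical Graph Partitioning with nonnegative level costs can be approximated within $(\mathcal O(\log n),(1+\varepsilon)h)$ in time polynomial in $h$ and the input length.*

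Here we solve each level separately with the algorithm of [5], which [13] uses for the top level. We then nest the solutions by doubling, a standard device in incremental approximation [11].

### 1.2 Basic Notation

The graph $G=(V,E)$ has $n$ vertices. Vertex weights $w$ and edge costs $c$ are nonnegative integers given in binary, with $w(V)>0$. For $S\subseteq V$, we write $w(S)$ for its weight and $c(S)$ for the cost of the edges with exactly one end in $S$.

A partition $\mathcal P$ of $V$ is *$(k,\nu)$-balanced* if it has at most $k$ parts, each of weight at most $\nu w(V)/k$. Let $\mathrm{cost}^{\max}(\mathcal P)=\max_{P\in\mathcal P}c(P)$ and $\mathrm{cost}^{\mathrm{sum}}(\mathcal P)=\sum_{P\in\mathcal P}c(P)$. Their minima over $(k,1)$-balanced partitions are $\mathsf{OPT}^{\max}(k,G)$ and $\mathsf{OPT}^{\mathrm{sum}}(k,G)$.

A *$(\vec k,\nu)$-balanced hierarchical partition* is a sequence $(\mathcal P_1,\dots,\mathcal P_h)$ in which $\mathcal P_\ell$ is $(k_\ell,\nu)$-balanced and each partition refines the previous one. Given $\mu_1,\dots,\mu_h\ge0$, its cost is $\sum_\ell\mu_\ell\,\mathrm{cost}^{\mathrm{sum}}(\mathcal P_\ell)$.

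An $(\alpha,\beta)$-approximation is a solution with $\nu=\beta$ that costs at most $\alpha$ times the optimum for $\nu=1$. We always assume that this optimum exists. In particular $k\le n$, and $k_{\ell-1}$ divides $k_\ell$.

## 2 Min-Max $k$-Partitioning

We solve a slightly more general problem on trees, because it is the one needed for general graphs. Let $T$ be a tree with $n$ vertices and a set $U$ of *terminals*, where all other vertices have weight zero. A *$(W,B)$-cover* consists of $k$ disjoint, possibly empty vertex sets $S_1,\dots,S_k$ whose union contains $U$, such that $w(S_i)\le W$ and $c(S_i)\le B$ for all $i$.

We describe a decision procedure for given $W,B>0$. It either returns a $((1+\varepsilon)W,(1+\varepsilon)B)$-cover or fails, and it fails only if there is no $(W,B)$-cover.

We first round the input. Put
$$q=\lceil 2/\varepsilon\rceil+1,\qquad L=q^2n .$$
Replace the weight of each terminal $v$ by $\lfloor (L-n)w(v)/W\rfloor+1$ and the cost of each edge $e$ by $\lceil (L-n)c(e)/B\rceil$. Then cap all values at $2L$.

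A set has at most $n$ vertices and at most $n$ boundary edges, so every $(W,B)$-cover becomes an $(L,L)$-cover. Conversely, suppose the new weight and cost of a set are at most $L+2qn<2L$. Then no capped value contributes to them. Hence the original weight and cost exceed $W$ and $B$ by a factor of at most
$$\frac{L+2qn}{L-n}\le\frac{(q+1)^2}{q^2-1}=1+\frac2{q-1}\le1+\varepsilon .$$

It therefore suffices to find an $(L+2qn,L+2qn)$-cover of the rounded instance whenever it has an $(L,L)$-cover. Through Lemma 6, $w$ and $c$ denote the rounded values. The terminals are now exactly the vertices of positive weight.

### 2.1 Divisible Families

A *piece* is a connected vertex set $D$ with $0<w(D)\le L$ and $c(D)\le L$. For $f\in\{w,c\}$, its *$f$-class* is $\lfloor f(D)/n\rfloor\in\{0,\dots,q^2\}$. For a family $\mathcal F$ of disjoint pieces, let $f(\mathcal F)=\sum_{D\in\mathcal F}f(D)$.

▶ **Definition 3** (Profile). The *profile* of $\mathcal F$ lists, for each $f\in\{w,c\}$ and each $j=1,\dots,q^2$, the number of pieces of $f$-class $j$. Class $0$ is not counted. For an integer $m\ge1$, the family is *$m$-divisible* if $w(\mathcal F),c(\mathcal F)\le mL$ and $m$ divides every entry of its profile.

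Kőnig's theorem [9] states that the edges of an $m$-regular bipartite multigraph can be partitioned into $m$ perfect matchings. These are found in polynomial time by removing one perfect matching after another.

▶ **Lemma 4.** *An $m$-divisible family $\mathcal F$ can be split, in time polynomial in $n$ and $m$, into families $\mathcal F_1,\dots,\mathcal F_m$ with $w(\mathcal F_i),c(\mathcal F_i)\le L+2qn$ for all $i$.*

**Proof.** Add dummy pieces of weight and cost zero until $m$ divides $|\mathcal F|$. Now $m$ divides the size of every class, including class $0$. For each $f\in\{w,c\}$, sort the pieces by $f$ and cut the list into *$f$-blocks* of $m$ consecutive pieces. By divisibility, each $f$-block lies within one $f$-class.

Form a bipartite multigraph on the blocks, in which each piece is an edge from its $w$-block to its $c$-block. This graph is $m$-regular. Kőnig's theorem splits the pieces into families $\mathcal F_1,\dots,\mathcal F_m$, each containing exactly one piece from every block.

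Fix $f$, and call the difference between the largest and smallest $f$-value in an $f$-block its *range*. Any two of the sums $f(\mathcal F_i)$ differ by at most the sum of all ranges. The blocks of one class are consecutive in sorted order, so their ranges add up to at most $n$.

At most $2q$ classes are nonempty. Indeed, there are $q$ classes $j<q$, and each nonempty class $j\ge q$ contributes at least $mqn$ to $f(\mathcal F)\le mq^2n$. Thus the sums $f(\mathcal F_i)$ differ by at most $2qn$, and the smallest of them is at most $f(\mathcal F)/m\le L$. ◀

Let $K=(q^2+1)^{2q^2}$, which is a constant. A *decomposition* is obtained by deleting edges of $T$ so that every component of positive weight is a piece, and giving each of these pieces one of $K$ colors. Components of weight zero are ignored. Let $\mathcal F^a$ be the family of pieces of color $a$. The decomposition is *good* if each nonempty $\mathcal F^a$ is $m_a$-divisible, for some numbers $m_a$ whose sum is at most $k$.

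▶ **Lemma 5.** *If there is an $(L,L)$-cover, then there is a good decomposition. One can test in polynomial time whether a decomposition is good and, if it is, turn it into an $(L+2qn,L+2qn)$-cover.*

**Proof.** Given an $(L,L)$-cover, delete all edges that leave some $S_i$. Each component of positive weight lies in some $S_i$. Let $\mathcal F_i$ consist of those that lie in $S_i$. An edge leaving a member of $\mathcal F_i$ also leaves $S_i$, so $w(\mathcal F_i),c(\mathcal F_i)\le L$.

In particular the members of $\mathcal F_i$ are pieces, and every entry of its profile is at most $L/n=q^2$. So at most $K$ profiles are possible. Use the profile of $\mathcal F_i$ as the color of all its pieces. The union of $m$ families $\mathcal F_i$ with the same profile is $m$-divisible, so this decomposition is good.

To test a decomposition, find the least valid $m_a\in\{1,\dots,k\}$ for each color in use. It is good exactly if these numbers exist and sum to at most $k$. In that case, apply Lemma 4 to each color and take the union of each resulting family. This gives at most $k$ disjoint sets that contain all terminals. They satisfy the bounds because the boundary cost of a union is at most the sum of the boundary costs. ◀

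### 2.2 Finding a Good Decomposition

The *signature* of a decomposition lists, for each color $a$, the profile of $\mathcal F^a$ and the two numbers $w(\mathcal F^a)$ and $c(\mathcal F^a)$. It is an integer vector of constant dimension $d=K(2q^2+2)$. By definition, whether a decomposition is good depends only on its signature.

The signature is a sum of one vector per component. Let $\Sigma(x,y)$ be the set of vectors that a component of weight $x$ and boundary cost $y$ may contribute. This set is $\{\vec 0\}$ if $x=0$. It has one vector per color if $0<x\le L$ and $y\le L$. Otherwise it is empty.

▶ **Lemma 6.** *In polynomial time one can compute a decomposition for every signature that occurs.*

**Proof.** Root $T$ and order the children of each vertex. Let $X$ consist of a vertex $v$ and the full subtrees of its first $i$ children. Only $v$ can have neighbors outside $X$.

A partial solution on $X$ deletes some edges of $X$ and chooses a vector from $\Sigma(w(D),c(D))$ for each component $D$ not containing $v$. Its *state* is $(x,y,\vec s)$. Here $x$ is the weight of the component of $v$, $y$ is the cost of the deleted edges touching that component, and $\vec s$ is the sum of the chosen vectors. We compute the set $A(X)$ of all states and keep one partial solution for each.

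For $i=0$, the only state is $(w(v),0,\vec0)$. Now let $Y$ be the full subtree of the next child, joined to $v$ by the edge $e$. A partial solution on $X\cup Y$ consists of one on $X$, one on $Y$, and the decision whether to delete $e$. Deleting $e$ completes the component of the child, for which a vector must then be chosen. Hence $A(X\cup Y)$ consists exactly of the states
$$
\begin{aligned}
&(x+x',\ y+y',\ \vec s+\vec s\,') &&\text{($e$ kept)},\\
&(x,\ y+c(e),\ \vec s+\vec s\,'+\vec\sigma),\quad \vec\sigma\in\Sigma(x',y'+c(e)) &&\text{($e$ deleted)},
\end{aligned}
$$
where $(x,y,\vec s)\in A(X)$ and $(x',y',\vec s\,')\in A(Y)$. The signatures of decompositions are the vectors $\vec s+\vec\sigma$ with $(x,y,\vec s)\in A(T)$ and $\vec\sigma\in\Sigma(x,y)$.

All entries of a state are integers in $[0,2nL]$, so each table has at most $(2nL+1)^{d+2}$ states. The recurrence is evaluated once per edge. ◀

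▶ **Theorem 7.** *Given $T$, $U$, $k\le n$ and $W>0$, suppose that a $(W,B)$-cover exists for some $B\ge0$, and let $B^*$ be the least such $B$. Then a $((1+\varepsilon)W,(1+\varepsilon)B^*)$-cover can be computed in polynomial time.*

**Proof.** The decision procedure rounds the input, lists decompositions by Lemma 6, and turns a good one into a cover by Lemma 5. It fails if none is good. If $B\ge B^*$, then a good decomposition exists. The listed decomposition with the same signature is also good, so the procedure succeeds.

Try $B=1/2$ first. A success gives a cover of cost less than $1$, and hence of cost $0$. Otherwise, binary search on $\{1/2,1,2,\dots,\sum_e c(e)\}$ finds a successful value $B$ whose predecessor fails. Since $B^*$ is an integer, $B\le B^*$. ◀

Taking $U=V$ and $W=w(V)/k$ proves Theorem 1 for trees.

### 2.3 Extension to General Graphs

We use the following tree cut sparsifier.

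▶ **Theorem 8** ([12]). *Given $G$, one can compute in polynomial time a tree $T$ with $V\subseteq V(T)$ and edge costs $c_T$ such that, for $\alpha=\mathcal O(\log^{1.5}n\log\log n)$ and every $S\subseteq V$,*
$$c(S)\ \le\ \min\{c_T(X): X\subseteq V(T),\ X\cap V=S\}\ \le\ \alpha\,c(S).$$

**Proof of Theorem 1 for general graphs.** Let the terminals of $T$ be $U=V$ with their given weights, and let $W=w(V)/k$. Let $P_1,\dots,P_k$ be an optimal partition of $G$. Among the sets that attain the minimum in Theorem 8 for $S=P_i$, choose an inclusion-minimal one, $X_i$.

These sets are disjoint by a standard uncrossing argument (compare [15]). For $i\neq j$, checking each edge gives
$$c_T(X_i\setminus X_j)+c_T(X_j\setminus X_i)\le c_T(X_i)+c_T(X_j).$$
The two differences still meet $V$ in $P_i$ and $P_j$, so both attain their respective minima. By minimality $X_i\setminus X_j=X_i$.

Thus the $X_i$ form a $(W,\alpha\,\mathsf{OPT}^{\max}(k,G))$-cover of $T$. Apply Theorem 7, after scaling $c_T$ to integers if necessary, and let $S_1,\dots,S_k$ be the result. The sets $S_i\cap V$ form a $(k,1+\varepsilon)$-balanced partition of $G$, and
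$$c(S_i\cap V)\le c_T(S_i)\le(1+\varepsilon)\,\alpha\,\mathsf{OPT}^{\max}(k,G).\qquad ◀$$

The argument works for any $\alpha$. For instance, the sparsifier in a recent preprint of Hajiaghayi [6] can be substituted, which gives the cost factor $\mathcal O(\log n\log\log n)$.

▶ **Remark 9** (not needed for Theorem 1). The exponent $\mathcal O(Kq^2)$ of our running time can be made polynomial in $1/\varepsilon$, as it is in [13], by using fewer colors. Eisenbrand and Shmonin [4] show that a nonnegative integer combination of vectors in $\{0,\dots,M\}^t$ is also such a combination of at most $2t\log_2(4tM)$ of these vectors.

Scale by $L-n-3qn$ in place of $L-n$, and enlarge $q$ by a constant factor to compensate. In the proof of Lemma 5 we then have $w(\mathcal F_i),c(\mathcal F_i)\le L-3qn$. Treat the pieces of $\mathcal F_i$ whose classes are both $0$ as one, possibly empty, *bundle*. Together with the other pieces, this gives at most $2q^2+1$ items. The type of an item records whether it is a bundle, and its weight and cost rounded down to multiples of $n/q$. There are $\mathcal O(q^6)$ types.

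Let $z_i$ count the items of $\mathcal F_i$ by type. By [4], $\sum_i z_i$ is a nonnegative integer combination of $\mathcal O(q^6\log q)$ of the $z_i$. Counting bundles shows that the coefficients sum to $k$. Regroup the items accordingly. A new family with count vector $z_i$ has the profile of $\mathcal F_i$, and its weight and cost exceed those of $\mathcal F_i$ by at most $(2q^2+1)n/q\le3qn$. So $K=\mathcal O(q^6\log q)$ colors suffice. The exponent in [13] is still smaller.

## 3 Hierarchical Partitioning

In this section $\mathrm{cost}$ means $\mathrm{cost}^{\mathrm{sum}}$, which is twice the cost of the cut edges. Merging parts cannot increase it. The cost of the common refinement of several partitions is at most the sum of their costs.

▶ **Theorem 10** ([5]). *For constant $\varepsilon>0$, unit vertex weights and $k$ dividing $n$, one can compute in polynomial time a $(k,1+\varepsilon)$-balanced partition of cost $\mathcal O(\log n)\cdot\mathsf{OPT}^{\mathrm{sum}}(k,G)$.*

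This extends to weighted vertices as follows. Let $M=\lceil3n/\varepsilon\rceil$. Extend each vertex $v$ to a path of $\lfloor Mk\,w(v)/w(V)\rfloor+1$ unit-weight vertices, and add isolated vertices until there are $k(M+n)=\mathcal O(n^2)$ in total. Each part of an optimal partition can be filled up to exactly $M+n$ vertices at no cost. Make the path edges too expensive to be cut within the approximation guarantee, and apply Theorem 10 with $\varepsilon/3$. Each part then has at most $(1+\varepsilon/3)(M+n)\le(1+\varepsilon)M$ vertices, so its original weight is at most $(1+\varepsilon)w(V)/k$.

For each level $\ell$, compute in this way a $(k_\ell,1+\varepsilon)$-balanced partition $\mathcal Q_\ell$, and let $\gamma_\ell$ be its cost.

▶ **Lemma 11.** *One can compute in polynomial time partitions $\mathcal R_1,\dots,\mathcal R_h$, each refining its predecessor and $\mathcal Q_1$, such that $\mathcal R_\ell$ has cost at most $\gamma_1+4\gamma_\ell$ and parts of weight at most $(1+\varepsilon)w(V)/k_\ell$.*

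**Proof.** Mark level $h$. Then, for $\ell=h-1,\dots,1$, mark $\ell$ if $\gamma_\ell<\gamma_j/2$, where $j$ is the most recently marked level. Let $j(\ell)$ be the least marked level that is at least $\ell$. By the marking rule, $\gamma_{j(\ell)}\le2\gamma_\ell$.

Let $\mathcal R_\ell$ be the common refinement of $\mathcal Q_1$ and all $\mathcal Q_j$ with $j\le j(\ell)$ marked. These partitions are nested because $j(\ell)$ is nondecreasing. The weight bound holds because $\mathcal R_\ell$ refines $\mathcal Q_{j(\ell)}$ and $k_{j(\ell)}\ge k_\ell$. The costs at least halve from each marked level to the next smaller one, so $\mathrm{cost}(\mathcal R_\ell)\le\gamma_1+2\gamma_{j(\ell)}\le\gamma_1+4\gamma_\ell$. ◀

It remains to reduce the number of parts. For this we use the same greedy merging as [13].

**Proof of Theorem 2.** We construct partitions $\mathcal P_\ell$ that are $(k_\ell,(1+\varepsilon)\ell)$-balanced and are refined by $\mathcal R_\ell$. Start with $\mathcal P_1=\mathcal Q_1$.

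For $\ell\ge2$, each $P\in\mathcal P_{\ell-1}$ is a union of parts of $\mathcal R_\ell$. Distribute these over $k_\ell/k_{\ell-1}$ groups, always adding to a lightest group. The unions of the groups form $\mathcal P_\ell$. Before its last addition, a group weighs at most the average $w(P)k_{\ell-1}/k_\ell$. By induction, its final weight is at most
$$\frac{k_{\ell-1}}{k_\ell}\,w(P)+(1+\varepsilon)\frac{w(V)}{k_\ell}\le(1+\varepsilon)\,\ell\,\frac{w(V)}{k_\ell}.$$

Let $(\mathcal P_1^*,\dots,\mathcal P_h^*)$ be an optimal hierarchical partition. Theorem 10 gives $\gamma_\ell\le\mathcal O(\log n)\,\mathrm{cost}(\mathcal P_\ell^*)$ on every level. Moreover $\mathrm{cost}(\mathcal P_1^*)\le\mathrm{cost}(\mathcal P_\ell^*)$, since $\mathcal P_\ell^*$ refines $\mathcal P_1^*$. Therefore
$$\mathrm{cost}(\mathcal P_\ell)\le\mathrm{cost}(\mathcal R_\ell)\le\gamma_1+4\gamma_\ell\le\mathcal O(\log n)\,\mathrm{cost}(\mathcal P_\ell^*).$$
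Multiplying by $\mu_\ell$ and summing over the levels completes the proof. ◀
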